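\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\bfQ}{\mathbf{Q}}

\begin{document}

\title{A Short Proof of the Capacity of Linear Symmetric Private Information Retrieval with MDS Coded Storage and Colluding Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit \emph{symmetric private information retrieval (SPIR)} of one of $K\ge 2$ files, each encoded separately over $N$ servers by an $(N,M)$-MDS code, when any $T$ servers may collude. In a linear scheme, a server returns linear combinations of its data plus a random mask that does not depend on the query. A theorem of Wang and Skoglund states that, for $N\ge M+T$, the zero-error capacity of linear schemes is $1-\frac{M+T-1}{N}$ if the servers share at least $\frac{M+T-1}{N-M-T+1}$ random symbols per file symbol, and is zero otherwise. We give a short, self-contained proof. The converse holds for every MDS code and needs one lemma: the answers of any $M+T-1$ servers are independent of the database. The lemma is proved by changing the desired file one coded share at a time. The capacity is attained with generalized Reed--Solomon storage by the known star product scheme, which we arrange so that no case distinction is needed.
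\end{abstract}

\section{Introduction}
In private information retrieval (PIR), a user downloads a file from a group of servers and keeps secret which file it is~\cite{chor}. Symmetric PIR (SPIR) protects the database as well, by requiring that the user learn that file and nothing else~\cite{gertner}. For large files, efficiency is measured by the ratio of the file size to the download, and the best ratio is called the capacity. Sun and Jafar determined the capacities of PIR and SPIR for replicated, non-colluding servers~\cite{sunPIR,sunSPIR}.

For MDS coded storage without collusion, the PIR capacity is due to Banawan and Ulukus~\cite{banawan}. With $T$ colluding servers, the star product scheme of Freij-Hollanti {\it et al.}~\cite{freij} has rate $1-\frac{M+T-1}{N}$ on an $(N,M)$ generalized Reed--Solomon (GRS) code. Converses are delicate when coding and collusion occur together. The natural conjecture for the PIR capacity is false~\cite{sunSettling}, and the converses in~\cite{holzbaur,sunzhang} recover it for linear schemes under a condition on the queries called full support-rank.

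For the symmetric problem, Wang and Skoglund~\cite[Theorem~1]{wang} identified $1-\frac{M+T-1}{N}$ as the capacity of linear schemes, and found the amount of common randomness required. Their converse goes through four lemmas. The central one, \cite[Lemma~4]{wang}, states that in an \emph{optimal} scheme certain entropies of $M+T-1$ answers do not depend on the requested index. Its proof examines linear dependencies among the queries, and argues case by case that a dependency either violates privacy or makes part of the download redundant. The result appears for additive randomness in the journal paper~\cite{wangJournal}, for which we rely on the account in~\cite{holzbaur}. Holzbaur {\it et al.}~\cite{holzbaur} extend it to Byzantine and unresponsive servers, and for additive randomness they take the key step from~\cite[Lemma~8]{wangJournal}. They also bound the rate of the restricted class of strongly linear PIR schemes.

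In this work, we prove the theorem of Wang and Skoglund without any reduction to optimal schemes, rank analysis, or comparison of entropies across indices. The idea is the following. Among $M+T-1$ servers, the desired file can be modified so that only $T$ of them see their data change. The queries of those $T$ servers could equally belong to a request for another file, and under that request database-privacy would hide the modification. Since the masks are additive, it is hidden in these $M+T-1$ answers under the actual request too. Any value of the file is reached by $M$ such modifications, so these answers reveal nothing. The bounds on the rate and on the common randomness then follow together from Han's inequality.

Several ingredients come from earlier work. The use of Han's inequality follows~\cite{wang}. For replicated storage, Song and Hayashi~\cite{song} derive the converse by turning SPIR into secret sharing, and our lemma is a coded counterpart of that view. Holding $M-1$ coordinates of a codeword fixed is the device behind the Singleton bound and its version for products of codes~\cite{randriam}, and moving one coordinate at a time is the usual hybrid argument. The achievable scheme is that of~\cite{freij} with the masks of~\cite{wang}, written with polynomials as in~\cite{tajeddine}. There we only replace the two query patterns of~\cite{wang} by one. Our contribution is the direct proof of Lemma~\ref{lem:blind}.

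\section{Model}\label{sec:model}
\subsection{Notations}
We write $[m:n]=\{m,\dots,n\}$ and $X_{\calN}=(X_n)_{n\in\calN}$. The relation $X\sim Y$ means that $X$ and $Y$ have the same distribution. Entropies are in $q$-ary units. Throughout, $M,T\in[1:N]$ and
\[
c=M+T-1 .
\]

\subsection{Problem Description}
\noindent{\bf Database:}
The files $W_1,\dots,W_K$ are independent and uniform on $\Fq^L$, where $L$ is a positive multiple of $M$. Put $W=W_{[1:K]}$, and let $W_{\bar k}$ be the list of files other than $W_k$.

\noindent{\bf Storage:}
An $(N,M)$-MDS code is given by linear maps $G_n:\Fq^L\to\Fq^{L/M}$, $n\in[1:N]$, such that
\begin{equation}
v\mapsto (G_n(v))_{n\in\calM}\ \text{ is a bijection whenever } |\calM|=M. \label{eq:mds}
\end{equation}
Both scalar and vector codes are allowed. Server (node) $n$ holds one \emph{share} of each file, namely $D_n=D_n(W)=(G_n(W_1),\dots,G_n(W_K))$, viewed as a column vector.

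\noindent{\bf User queries:}
The desired index $\kappa$ takes every value in $[1:K]$ with positive probability. When $\kappa=k$, node $n$ receives a matrix $Q_n^{[k]}\in\Fq^{d_n\times KL/M}$, computed from the user's private randomness $\calU$. The lengths $d_n$ are arbitrary. The collection of all $Q_n^{[k]}$, over all $n$ and $k$, is denoted by $\calQ$.

\noindent{\bf Node common randomness:}
The nodes share a random variable $S$ that the user does not see. The mask $S_n\in\Fq^{d_n}$ of node $n$ is a function of $S$. The masks may have any joint distribution. The variables $W,\kappa,\calU,S$ are mutually independent.

\noindent{\bf Node answers:}
In a \emph{linear} scheme, node $n$ returns
\begin{equation}
A_n^{[k]}=Q_n^{[k]}D_n+S_n. \label{eq:answer}
\end{equation}

\noindent{\bf $T$-private SPIR:}
As in~\cite{wang}, a scheme is \emph{good} if it meets three requirements.
\begin{itemize}
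\item \emph{Decodability:} $H(W_k\mid A_{[1:N]}^{[k]},\calQ)=0$ for every $k$.
\item \emph{User-privacy:} $I(\kappa;Q_{\calT}^{[\kappa]},A_{\calT}^{[\kappa]},D_{\calT},S)=0$ for every set $\calT$ of $T$ nodes.
\item \emph{Database-privacy:} $I(W_{\bar\kappa};A_{[1:N]}^{[\kappa]},\calQ,\kappa)=0$.
\end{itemize}
Conditioning on the value of $\kappa$, the two privacy requirements give, for all $k$ and $k'$,
\begin{gather}
Q_{\calT}^{[k]}\sim Q_{\calT}^{[k']}\quad\text{whenever } |\calT|\le T, \label{eq:user}\\
I(W_{\bar k};A_{[1:N]}^{[k]},\calQ)=0. \label{eq:data}
\end{gather}

\begin{definition}
The rate of a good scheme is $R=L/\sum_{n=1}^N H(A_n^{[k]})$, which by user-privacy is the same for all $k$. Its secrecy rate is $H(S)/L$.
\end{definition}

\begin{definition}
The linear capacity $C(\rho)$ is the supremum of $R$ over all file lengths, $(N,M)$-MDS codes and good linear schemes with secrecy rate at most $\rho$. It is zero if there is no such scheme.
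\end{definition}

\section{Main Result}\label{sec:main}
The statement we prove is~\cite[Theorem~1]{wang}, with the range $N<M+T$ made explicit.

\begin{theorem}\label{thm:main}
Let $K\ge2$ files be separately $(N,M)$-MDS coded, and let any $T$ nodes collude. The capacity of linear SPIR schemes, with answers of the form~\eqref{eq:answer}, is
\[
C(\rho)=
\begin{cases}
1-\frac{M+T-1}{N}, & \text{if } N\ge M+T \text{ and } \rho\ge\frac{M+T-1}{N-M-T+1},\\
0, & \text{otherwise.}
\end{cases}
\]
\end{theorem}

\noindent{\it Remark:}
\begin{enumerate}
\item As in~\cite{wang}, the converse applies to every MDS code, and the capacity is attained with every GRS code.

\item The converse does not use linearity. It holds word for word if the $G_n$ are arbitrary maps satisfying~\eqref{eq:mds}, and $Q_n^{[k]}D_n$ in~\eqref{eq:answer} is replaced by an arbitrary function $F_n(Q_n^{[k]},D_n)\in\Fq^{d_n}$. It does use that the masks are added and do not depend on the queries, which is part of the definition of a linear scheme in~\cite{wang}. Unrestricted use of the common randomness permits higher rates~\cite{mismatched}.

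\item Coding each file separately is the convention used in the proofs of~\cite{wang} and spelled out in~\cite{sunSettling,holzbaur}. Joint coding is known to help in PIR~\cite{suntian}, and it would make the theorem false. Take $q$ odd, $(K,N,M,T)=(2,3,2,1)$, one-symbol files, and storage $(W_1+W_2,\,W_1-W_2,\,W_1)$. Use the queries $(u,(-1)^{k-1}u,0)$ with $u$ uniform on $\{\pm1\}$, and the masks $(S,-S,0)$ with $S$ uniform on $\Fq$. The first answer is pure noise and the first two answers sum to $2uW_k$. This is a good scheme of rate $1/2>1/3$.
\end{enumerate}

\section{Converse}\label{sec:converse}
Fix a good linear scheme with $K\ge 2$. We first show that $M+T-1$ answers carry no information about any file, the desired one included.

\begin{lemma}\label{lem:blind}
For every $k$ and every set of nodes $\calN$ with $M\le|\calN|\le M+T-1$,
\[
I(W;A_{\calN}^{[k]}\mid\calQ)=0 .
\]
\end{lemma}

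\noindent{\it Proof:}
Call $\bfQ=(\bfQ_1,\dots,\bfQ_N)$ a \emph{$j$-query} if $Q_{[1:N]}^{[j]}=\bfQ$ with positive probability. For a value $w=(w_1,\dots,w_K)$ of the database, let
\[
x(\bfQ,w)=\big(\bfQ_nD_n(w)\big)_{n\in\calN}.
\]
Given $W=w$ and any value of $\calQ$ with $Q_{[1:N]}^{[j]}=\bfQ$, the answers $A_{\calN}^{[j]}$ are distributed as $x(\bfQ,w)+S_{\calN}$. Write $w\equiv_{\bfQ}w'$ if
\[
x(\bfQ,w)+S_{\calN}\ \sim\ x(\bfQ,w')+S_{\calN}.
\]
This is an equivalence relation. Translating both sides shows that whether it holds depends only on the difference $x(\bfQ,w)-x(\bfQ,w')$. We must prove that $w\equiv_{\bfQ}w'$ for every $k$-query $\bfQ$ and all $w,w'$.

{\it Step 1: For any $j$, if $\bfQ$ is a $j$-query and $w_j=w'_j$, then $w\equiv_{\bfQ}w'$.}
Since $W_j$ is a function of $(A_{[1:N]}^{[j]},\calQ)$, equation~\eqref{eq:data} gives
\[
I(W_{\bar j};A_{\calN}^{[j]}\mid\calQ,W_j)\le I(W_{\bar j};A_{[1:N]}^{[j]},\calQ,W_j)=0 .
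\]
Every database has positive probability given $\calQ$. Hence the distribution of $x(\bfQ,w)+S_{\calN}$ depends on $w$ only through $w_j$.

{\it Step 2: If $\bfQ$ is a $k$-query, $w$ and $w'$ differ only in file $k$, and $D_n(w)=D_n(w')$ at $M-1$ nodes of $\calN$, then $w\equiv_{\bfQ}w'$.}
The remaining nodes of $\calN$ form a set $\calT$ with $|\calT|\le T$. Pick $k'\ne k$. By~\eqref{eq:user}, some $k'$-query $\bfQ'$ agrees with $\bfQ$ on $\calT$. Then
\[
x(\bfQ,w)-x(\bfQ,w')=x(\bfQ',w)-x(\bfQ',w'),
\]
because the queries agree on $\calT$ and both sides vanish on $\calN\setminus\calT$. As $w_{k'}=w'_{k'}$, Step~1 gives $w\equiv_{\bfQ'}w'$. The differences being equal, $w\equiv_{\bfQ}w'$.

{\it Step 3: If $\bfQ$ is a $k$-query, then $w\equiv_{\bfQ}w'$ for all $w,w'$.}
Choose $\calM\subseteq\calN$ of size $M$. By~\eqref{eq:mds}, the shares of file $k$ at $\calM$ can be set freely and they determine the file. Starting from $w$, replace the files other than file $k$ by those of $w'$, which is a move covered by Step~1. Then replace the $M$ shares of file $k$ at $\calM$ by those of $w'_k$, one at a time. Each of these moves changes only file $k$ and preserves the data of the other $M-1$ nodes of $\calM$, so it is covered by Step~2. The last move ends at $w'$.
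\hfill$\Box$

\medskip
We use Han's inequality~\cite[Section~17.6]{cover} in the following form. For finite random variables $X_1,\dots,X_N,Y$ and $b\in[1:N]$, the average of $H(X_{\calN}\mid Y)$ over the sets $\calN$ of size $b$ is at least $\frac bN H(X_{[1:N]}\mid Y)$. This is the usual statement, applied for each value of $Y$ and averaged.

\begin{theorem}\label{thm:converse}
If a good linear scheme exists for $K\ge2$, then $N>c$, and the scheme satisfies
\[
R\le 1-\frac cN,\qquad \frac{H(S)}{L}\ge\frac{c}{N-c}.
\]
\end{theorem}

\noindent{\it Proof:}
Let $h=H(A_{[1:N]}^{[k]}\mid\calQ)$ and $\sigma=H(S_{[1:N]})$. Given $(\calQ,W)$, the answers are a translate of the masks. Together with decodability, this gives
\begin{equation}
h=I(W;A_{[1:N]}^{[k]}\mid\calQ)+H(A_{[1:N]}^{[k]}\mid\calQ,W)\ge L+\sigma. \label{eq:one}
\end{equation}
Let $b=\min(c,N)$, so that $M\le b\le c$. By Han's inequality, some set $\calN$ of size $b$ satisfies
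\begin{equation}
\frac bN\,h\le H(A_{\calN}^{[k]}\mid\calQ)\stackrel{(a)}{=}H(A_{\calN}^{[k]}\mid\calQ,W)=H(S_{\calN})\le\sigma, \label{eq:two}
\end{equation}
where $(a)$ is Lemma~\ref{lem:blind}. By~\eqref{eq:one} and~\eqref{eq:two}, $(1-\frac bN)h\ge L>0$. Thus $b<N$, which means $b=c<N$, and
\[
\sum_{n=1}^N H(A_n^{[k]})\ge h\ge\frac{NL}{N-c},\qquad
H(S)\ge\sigma\ge\frac cN\,h\ge\frac{cL}{N-c}.
\]
These are the two bounds.
\hfill$\Box$

\medskip
In particular, no good linear scheme is available if $N<M+T$ or $\rho<\frac{c}{N-c}$. This proves the converse part of Theorem~\ref{thm:main}.

\section{Achievability}\label{sec:achieve}
Let $r=N-c\ge1$. We give a good linear scheme with rate $r/N$ and secrecy rate $c/r$, following~\cite{freij,wang,tajeddine}. We may assume $q\ge N$. For smaller $q$, run the scheme over an extension field with at least $N$ elements: all its maps are $\Fq$-linear, and both ratios are unchanged.

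\noindent{\bf Database:}
Take $L=Mr$, and read file $W_j$ as the coefficients of $r$ polynomials $f_{j,1},\dots,f_{j,r}$ of degree less than $M$.

\noindent{\bf Storage:}
Fix distinct $\lambda_1,\dots,\lambda_N\in\Fq$. Under a GRS code with nonzero multipliers $\phi_n$, node $n$ stores $\phi_nf_{j,i}(\lambda_n)$ for all $(j,i)$. The user can divide the query of node $n$ by $\phi_n$, so we take $\phi_n=1$.

\noindent{\bf Queries:}
Each query has $M$ rows. For all $m\in[1:M]$, $j\in[1:K]$ and $i\in[1:r]$, the user draws independent uniform polynomials $u^{(m)}_{j,i}$ of degree less than $T$. The entry of $Q_n^{[k]}$ in row $m$ and column $(j,i)$ is
\[
u^{(m)}_{j,i}(\lambda_n)+\mathbf{1}\{j=k \text{ and } n=m+i-1\}.
\]

\noindent{\bf Answers:}
The common randomness consists of $M$ independent uniform polynomials $s^{(m)}$ of degree less than $c$, and $S_n=(s^{(m)}(\lambda_n))_{m\in[1:M]}$. The polynomial
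\[
p^{(m)}=s^{(m)}+\sum_{j,i}u^{(m)}_{j,i}f_{j,i}
\]
has degree less than $c$, and the $m$th symbol returned by node $n$ is
\begin{equation}
A_n^{[k],(m)}=
\begin{cases}
p^{(m)}(\lambda_n)+f_{k,n-m+1}(\lambda_n), & n\in[m:m+r-1],\\
p^{(m)}(\lambda_n), & \text{otherwise.}
\end{cases}\label{eq:scheme}
\end{equation}
The window $[m:m+r-1]$ lies in $[1:N]$, because $M+r-1=N-T$.

To decode, the user interpolates $p^{(m)}$ from the $c$ nodes outside the window and subtracts it. This yields $f_{k,i}(\lambda_{m+i-1})$ for every $i$. As $m$ runs through $[1:M]$, each $f_{k,i}$ is obtained at $M$ distinct points, which determines $W_k$.

For user-privacy, a uniform polynomial of degree less than $T$ has independent uniform values at any $T$ distinct points. So for $|\calT|=T$, the queries $Q_{\calT}^{[k]}$ are uniform whatever $k$ is. Hence $\kappa$ is independent of $(Q_{\calT}^{[\kappa]},W,S)$, which determines everything the nodes in $\calT$ see.

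For database-privacy, the masks make $p=(p^{(1)},\dots,p^{(M)})$ uniform and independent of $(W,\kappa,\calU)$. By~\eqref{eq:scheme}, the user's view is a function of $(p,W_\kappa,\kappa,\calU)$, and this tuple is independent of $W_{\bar\kappa}$.

Finally, each answer is uniform on $\Fq^M$ and $H(S)=Mc$. The rate is therefore $\frac{Mr}{MN}=1-\frac{M+T-1}{N}$, and the secrecy rate is $\frac{Mc}{Mr}=\frac{M+T-1}{N-M-T+1}$. This completes the proof of Theorem~\ref{thm:main}.

\begin{thebibliography}{99}

\bibitem{chor}
B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.

\bibitem{gertner}
Y.~Gertner, Y.~Ishai, E.~Kushilevitz, and T.~Malkin, ``Protecting data privacy in private information retrieval schemes,'' in \emph{Proc. ACM STOC}, 1998.

\bibitem{sunPIR}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

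\bibitem{sunSPIR}
H.~Sun and S.~A. Jafar, ``The capacity of symmetric private information retrieval,'' arXiv:1606.08828.

\bibitem{banawan}
K.~Banawan and S.~Ulukus, ``The capacity of private information retrieval from coded databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, 2018.

\bibitem{freij}
R.~Freij-Hollanti, O.~Gnilke, C.~Hollanti, and D.~Karpuk, ``Private information retrieval from coded databases with colluding servers,'' arXiv:1611.02062.

\bibitem{sunSettling}
H.~Sun and S.~A. Jafar, ``Private information retrieval from MDS coded data with colluding servers: Settling a conjecture by Freij-Hollanti et al.,'' arXiv:1701.07807.

\bibitem{holzbaur}
L.~Holzbaur, R.~Freij-Hollanti, J.~Li, and C.~Hollanti, ``Towards the capacity of private information retrieval from coded and colluding servers,'' arXiv:1903.12552.

\bibitem{sunzhang}
R.~Sun and Y.~Zhang, ``The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers,'' arXiv:2610.37412.

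\bibitem{wang}
Q.~Wang and M.~Skoglund, ``Linear symmetric private information retrieval for MDS coded distributed storage with colluding servers,'' arXiv:1708.05673.

\bibitem{wangJournal}
Q.~Wang and M.~Skoglund, ``Symmetric private information retrieval from MDS coded distributed storage with non-colluding and colluding servers,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~8, 2019.

\bibitem{song}
S.~Song and M.~Hayashi, ``Equivalence of non-perfect secret sharing and symmetric private information retrieval with general access structure,'' arXiv:2101.11194.

\bibitem{randriam}
H.~Randriambololona, ``An upper bound of Singleton type for componentwise products of linear codes,'' arXiv:1305.4840.

\bibitem{tajeddine}
R.~Tajeddine, O.~W. Gnilke, D.~Karpuk, R.~Freij-Hollanti, and C.~Hollanti, ``Private information retrieval from coded storage systems with colluding, Byzantine, and unresponsive servers,'' arXiv:1806.08006.

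\bibitem{mismatched}
Q.~Wang, H.~Sun, and M.~Skoglund, ``Symmetric private information retrieval with mismatched coded messages and randomness,'' in \emph{Proc. IEEE ISIT}, 2019.

\bibitem{suntian}
H.~Sun and C.~Tian, ``Breaking the MDS-PIR capacity barrier via joint storage coding,'' arXiv:1908.07091.

\bibitem{cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\end{thebibliography}

\end{document}
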